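# Boundedly many coding nodes approach capacity in acyclic networks with a fixed number of unit-rate sources and terminals

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider directed acyclic networks of unit-capacity links with $m$ sources, each of rate at most one, and $n$ terminals which demand the sum, or any other functions, of the sources. We show that every such network has a set of nodes, of size bounded in terms of $m$, $n$ and $\varepsilon$, with the following property. Any network code, linear or not, can be reproduced at no less than $1/(1+\varepsilon)$ times its rate while all other nodes only forward. It follows that finitely many networks represent, within a factor $1+\varepsilon$, the capacities (truncated at one) of all networks with given $m$ and $n$, simultaneously for all finite alphabets and all demands. For a fixed alphabet and demand, we also obtain a non-uniform polynomial-time construction of nearly optimal codes of bounded block length. Our bounds come from a compactness argument and are not explicit.

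## I. Introduction

Network coding began with the multicast theorem of Ahlswede et al. [1]. Multicast needs very little coding: in an acyclic network, the number of coding nodes can be bounded in terms of the rate and the number of terminals, however large the network is [2] (see also [3]). Other demands are much harder. Linear codes can be insufficient [4], solvability is undecidable [5], and two unicast sessions of unrestricted rates are already as hard as many [6].

Sum-networks show both kinds of behaviour. Rai and Dey [7] constructed sum-networks whose linear solvability excludes any prescribed finite set of characteristics. They later embedded every multiple-unicast problem in a sum-network [8]. These constructions use more and more sources and terminals.

With few sources and terminals, the known answers are simple. Connectivity suffices if there are two sources or two terminals [9]. With three of each, the capacity is $0$, $2/3$ or at least $1$. This was proved by Shenvi and Dey [10], who observed that larger cases call for stronger tools. Similarly, four small networks account for the solvability of two unit-rate unicast sessions, and the analogue for more sessions is posed in [11]. For a fixed number of sessions and a fixed field, scalar linear solutions can be found in polynomial time [12].

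These results raise a general question. Once the numbers of sources and terminals are fixed and the rates are bounded, can a large interior of the network still create new coding phenomena? Bounding a network by smaller ones was studied in [13]. Small graphs are known which preserve the cuts between terminals [14], or undirected multicommodity flows up to a constant factor [15]. However, neither cuts nor flows give the coding capacity in general.

We show that, up to an arbitrarily small loss of rate, the answer is no. Fix $m$, $n$ and $\varepsilon>0$. The following results hold for acyclic networks of unit-capacity links with $m$ sources of rate at most one and $n$ terminals.

- Every network has a set of at most $B(m,n,\varepsilon)$ nodes such that any code can be reproduced, losing at most a factor $1+\varepsilon$ in rate, with coding only at those nodes. The set does not depend on the alphabet, the demands or the code. Linear codes remain linear.
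- There is a finite list of networks such that every network has, within a factor $1+\varepsilon$, the same capacities as one member of the list, for all finite alphabets and demands at once. Capacities are truncated at one.
- For a fixed finite alphabet and demand, a code within a factor $(1+\varepsilon)^2$ of this capacity can be constructed in polynomial time, with block length bounded independently of the network. The algorithm uses a finite table which depends on the fixed data.

The main step is a decomposition of weighted acyclic graphs. We carry it out in an ultraproduct, a method used for regularity lemmas in [18]. The passage from weights to congestion by the minimax theorem follows [16], [17]. We also use two known results on directed cuts [19], [20] and the Vapnik–Chervonenkis theorem [21].

Section II describes the model. Section III proves the bound on coding nodes, and Section IV derives the other results. Section V discusses what remains open.

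## II. System model

A *network* is a finite directed acyclic multigraph $G=(V,E)$ with sources $s_1,\dots,s_m\in V$ and terminals $t_1,\dots,t_n\in V$. These nodes need not be distinct.

Let $A$ be a finite alphabet. Throughout, $1\le k\le N$. In a $(k,N)$ *code*, source $s_i$ holds a message $X_i\in A^k$. Each edge $e$ carries a word $Y_e\in A^N$, which is a function of the messages and incoming words at $tail(e)$. Terminal $t_j$ computes $R_j\in A^k$ from the messages and incoming words at $t_j$. The *rate* is $k/N$, and the *transfer map* is
$$(X_1,\dots,X_m)\mapsto(R_1,\dots,R_n).$$
A code is *linear* if $A$ is a field and all its functions are linear. For linear codes we also allow infinite fields.

A *demand* is a list of functions $f_j:A^m\to A$. A code is a *solution* if each $R_j$ equals $f_j$ applied symbol by symbol to the messages. In a sum-network every $f_j$ is the sum. The *capacity* $C(G)$ is the supremum of the rates of solutions, or $0$ if there are none. Since $k\le N$, this is the usual capacity truncated at one. The linear capacity $C_F(G)$ over a field $F$ is defined likewise.

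A node *only forwards* if every symbol it sends is a constant or a copy of a received symbol from a fixed position.

An *overlay* of $G$ is a network $G'$ on a subset of $V$, with the same sources and terminals, such that for each edge $(u,v)$ of $G'$ there is a nontrivial path from $u$ to $v$ in $G$. Only sources and terminals may be isolated in $G'$. A *routing* of $G'$ chooses such a path for every edge. We say that $G'$ *dominates* $G$ if, over every alphabet, each $(k,N)$ code on $G$ has a $(k,N)$ code on $G'$ with the same transfer map, which is linear if the first code is.

Weights are nonnegative, and the weight of a set is the sum of the weights of its elements. For edge weights $\ell$, the least weight of a path from $u$ to $v$ is denoted by $\operatorname{dist}_\ell(u,v)$.

## III. Results

Lemmas 1 and 2 produce a small dominating overlay which is cheap for one given weighting of the edges. The minimax theorem will then give a random overlay whose expected load on every edge is at most slightly above one. Lemmas 3 and 4 show that a bounded sample of these overlays does almost as well.

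Let $\Gamma$ be a directed acyclic graph with vertex set $W$. Write $x\le y$ if there is a path, possibly trivial, from $x$ to $y$. Given $Z\subseteq W$, we say that $z\in Z$ *feeds* a vertex $y\ne z$ if some path from $z$ to $y$ has no interior vertex in $Z$. A *carrier* of $z$ is a set $T_z\ni z$ such that

- every vertex of $T_z$ is reachable from $z$ inside $T_z$, and
- every member of $Z$ fed by $z$ has an in-neighbour in $T_z$.

If $Z=W$, the singletons are carriers. The first lemma achieves almost the same total weight with a bounded $Z$.

**Lemma 1.** For every $h$ and $\varepsilon>0$ there is an integer $b$ with the following property. Let $\Gamma$ be a finite directed acyclic graph with vertex weights $\ell$ satisfying $\ell(W)\le1$, and let $Z_0\subseteq W$ with $|Z_0|\le h$. Then there are a set $Z\supseteq Z_0$ with $|Z|\le b$, carriers $T_z$ for $z\in Z$, and a set $U\subseteq W$ such that
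$$\ell(U)\le\varepsilon,\qquad \sum_{z\in Z}\ell(T_z\setminus U)\le1+\varepsilon .$$

*Proof.* **Step 1: passing to a limit.** Suppose the lemma fails for $h$ and $\varepsilon$. For each $i$, take an instance $(\Gamma_i,\ell_i,Z_{0,i})$ for which no $Z$ of size at most $i$ works. Let $(\Gamma,\ell,Z_0)$ be their ultraproduct along a nonprincipal ultrafilter.

All vertex sets and paths below are *internal*, that is, represented by sequences of such objects in the $\Gamma_i$. By Łoś's theorem, the elementary facts about finite graphs hold for them. For example, paths of least weight exist, and a nonempty internal subset of a path has a last vertex. The word "finite" keeps its ordinary meaning. Thus $Z_0$ is finite, but a path need not be.

For an internal set $S=(S_i)$, let $\mu(S)$ be the limit of $\ell_i(S_i)$ along the ultrafilter. Then $\mu$ is finitely additive and $\mu(W)\le1$.

During the proof we *discard* certain sets. They remain in the graph, but we stop counting their weight. At any stage, put
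$$\rho(S)=\inf_L\mu(S\setminus L),$$
where $L$ ranges over finite unions of discarded sets. The function $\rho$ is finitely additive, and we call $S$ *null* if $\rho(S)=0$. Discarding a further family lowers $\rho(W)$ by the supremum of $\rho$ over finite unions from that family. We call this decrease its *cost*.

Let $\delta=\varepsilon/7$. At total cost at most $6\delta$, we will find a finite $Z\supseteq Z_0$ and carriers with
$$\sum_{z\in Z}\rho(T_z)\le1. \tag{1}$$
This suffices. A suitable finite union $U$ of discarded sets then satisfies $\sum_z\mu(T_z\setminus U)<1+\varepsilon$, and also $\mu(U)\le\mu(W)-\rho(W)<\varepsilon$. By Łoś's theorem, the same construction works in some $\Gamma_i$ with $i>|Z|$, a contradiction.

Choose a finite $Z_1\supseteq Z_0$ whose measure is within $\delta$ of the supremum of $\mu$ over finite sets. Discard all singletons outside $Z_1$. This costs at most $\delta$.

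**Step 2: decomposition into tubes.** A *geodesic* is a path of least weight between its ends. Subpaths of geodesics are geodesics. For a geodesic $P$ from $a$ to $a'$, define its *tube* by
$$H(P)=\{x:a\le x\le a'\}.$$
For $x\in H(P)$, let $\alpha(x)$ be the last vertex of $P$ with $\alpha(x)\le x$, and let $\beta(x)$ be the first vertex of $P$ with $x\le\beta(x)$. Write $P[u,v]$ for the subpath from $u$ to $v$. For an arc $e$ of $P$, put
$$D_e=\{x\in H(P): e\text{ lies on }P[\alpha(x),\beta(x)]\}.$$
The *defect* $\eta(P)$ is the supremum of $\mu(\bigcup_{e\in\mathcal E}D_e)$ over finite sets $\mathcal E$ of arcs of $P$.

Deleting such a set $\mathcal E$ breaks $P$ into geodesics $P_1,\dots,P_M$. Their tubes are disjoint and avoid $\bigcup_{e\in\mathcal E}D_e$. On each of these tubes, $\alpha$ and $\beta$ are unchanged. Hence
$$\sum_j\eta(P_j)\le\eta(P)-\mu\Big(\bigcup_{e\in\mathcal E}D_e\Big), \tag{2}$$
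which can be made arbitrarily small by the choice of $\mathcal E$.

A *layering* is an ordered finite partition of $W$ into internal sets, called layers, with no arc from a later layer to an earlier one. A path meets each layer in a subpath or not at all.

If $P$ lies in a layer $W'$, we can refine the layering so that all the $H(P_j)$ become layers. Indeed, let $V_j$ be the set of vertices of $W'$ reachable from the first vertex of $P_j$, and let $V_{M+1}=\emptyset$. Replace $W'$ by $W'\setminus V_1$, followed for $j=1,\dots,M$ by
$$H(P_j),\qquad V_j\setminus\big(V_{j+1}\cup H(P_j)\big).$$

Consider layerings of the following form. Each vertex of $Z_1$ is a layer by itself. Some other layers are tubes of specified geodesics, whose defects sum to less than $\delta$. The rest are called *remainders*. A topological order gives such a layering with no tubes. Fix one in which the total $\mu$-measure of the tubes is within $\delta$ of its supremum.

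Any finite union of geodesics, each contained in a remainder, has measure at most $\delta$. To see this, refine along the first geodesic. Then refine along the subpaths in which the second meets the current remainders, and so on. By (2), the total defect can be kept below $\delta$. The whole union ends up inside new tubes, so the claim follows from our choice of layering.

Discard all geodesics contained in remainders, at cost at most $\delta$.

**Step 3: time in a tube.** Fix one of the tubes $H=H(P)$, with $P$ running from $a$ to $a'$. Discard all its sets $D_e$, at cost at most $\eta(P)$.

On a path from $\alpha(x)$ to $x$, every vertex $u$ has $\alpha(u)=\alpha(x)$. So all its vertices except the first lie in $D_e$, where $e$ is the arc of $P$ leaving $\alpha(x)$. The symmetric statement holds for $\beta$. Therefore:

**(T1)** Every path from $\alpha(x)$ to $x$, or from $x$ to $\beta(x)$, is null.

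If $x\le y$ and $\alpha(y)<\beta(x)$, every path from $x$ to $y$ lies in $D_e$, where $e$ leaves $\alpha(y)$. Together with (T1), this gives:

**(T2)** If $x\le y$ in $H$, there is a null path from $x$ to $y$, except possibly when $\beta(x)\le\alpha(y)$ and $P[\beta(x),\alpha(y)]$ is not null.

The *span* of an arc $(x,y)$ in $H$ is $P[\alpha(x),\beta(y)]$. Its ends are also joined by a detour through $x$ and $y$, whose interior lies in at most two of the sets $D_e$. Since $P$ is a geodesic, the interior of the span weighs no more than the interior of the detour.

From any finite family of spans, take a minimal subfamily with the same union. Taking its members alternately along $P$ divides it into two classes of pairwise disjoint spans. Within a class the detours are disjoint, so the interiors of the spans have total measure at most $\eta(P)$. Their ends are null. We can therefore discard all spans at cost at most $2\eta(P)$. Over all tubes, this step costs at most $3\delta$.

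Using the current $\rho$, define the *time* of $x\in H$ by
$$\tau(x)=\rho(P[a,\alpha(x)]).$$
This function stays fixed when we discard further sets. As spans are null, we have:

**(T3)** Time is nondecreasing along paths. The two ends of an arc have equal times, and $\tau(\alpha(x))=\tau(x)=\tau(\beta(x))$. A subpath of $P$ whose ends have equal times is null.

Time can still increase along a path with infinitely many arcs. For each real $\gamma>0$, we can cut $P$ into finitely many pieces, each of which is a single vertex or has weight at most $\gamma$. Single vertices of $H$ are null, so:

**(T4)** The times of the vertices of $P$ are dense in $[0,\tau(a')]$.

**Step 4: cuts in a tube.** For $x\in H$, let $d(x)$ be the least weight of a path from $a$ to $x$, not counting $x$. For an internal number $\lambda\in[0,\ell(P))$, put
$$K_\lambda=\{x\in H:d(x)\le\lambda<d(x)+\ell(x)\}.$$
In each coordinate, $|K_\lambda|$ is a right-continuous step function, and
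$$\int|K_\lambda|\,d\lambda\le\ell(H)\le1. \tag{3}$$
Exactly one vertex $p_\lambda$ of $P$ belongs to $K_\lambda$. Every path from a vertex of $P$ before $p_\lambda$ to a vertex of $P$ after $p_\lambda$ meets $K_\lambda$. Indeed, it has an arc $(x,y)$ with $d(x)\le\lambda<d(y)\le d(x)+\ell(x)$.

**(T5)** Suppose $K_\lambda$ is finite, and put $\tau_0=\tau(p_\lambda)$. Every path $R$ in $H$ from a time below $\tau_0$ to a time above $\tau_0$ contains a vertex of $K_\lambda$ of time $\tau_0$.

To prove this, let $p$ be a vertex of $P$ whose time lies strictly between those of the ends of $R$. By (T3), the first vertex of $R$ reaches $p$ and the last does not. Let $u$ be the last vertex of $R$ with $u\le p$, and let $u^+$ be its successor. Then $\beta(u^+)$ comes after $p$, so
$$\tau(u)\le\tau(p)\le\tau(u^+)=\tau(u).$$
Thus $R$ has a vertex of time $\tau(p)$.

By (T4), we can now choose $u',u''$ on $R$ with $\tau(u')<\tau_0<\tau(u'')$, so close to $\tau_0$ that every vertex of $K_\lambda$ with time in $[\tau(u'),\tau(u'')]$ has time $\tau_0$. Go from $\alpha(u')$ to $u'$, along $R$ to $u''$, and on to $\beta(u'')$. This path meets $K_\lambda$, necessarily at time $\tau_0$. Its first and last portions have the constant times $\tau(u')$ and $\tau(u'')$, so the meeting is on $R$. This proves (T5).

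**Step 5: choosing $Z$.** We process the layers in order. In each layer we add finitely many vertices $z$ to $Z$, each with a path $Q_z$ starting at $z$. Say that $z$ *serves* $x$ if some path from a vertex of $Q_z$ to $x$ is null apart from its first vertex. Trivial paths are allowed. For each layer $W'$ we ensure:

- **(a)** If $y\in W'\setminus Z$ is fed by $z\in Z$, then $z$ serves $y$.
- **(b)** $\sum_{z\in Z\cap W'}\rho(Q_z)\le\mu(W')$.

Later choices and discards preserve both properties.

Call the finitely many members of $Z$ in earlier layers *old*. For old $z$, let $S_z$ be the set of vertices of $W'$ having an in-neighbour in an earlier layer which either is $z$, or is outside $Z$ and fed by $z$. This set is internal.

If $W'=\{z\}$ with $z\in Z_1$, add $z$ to $Z$ and let $Q_z$ be trivial. In every other layer, singletons are null, so each old $z$ serves all of $S_z$ by induction.

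If $W'$ is a remainder, add nothing. A vertex of $W'$ fed by $z$ is reachable from $S_z$ by a geodesic in $W'$, which is null. So (a) holds.

Now let $W'=H(P)$ be a tube. We will make finitely many further discards, each of arbitrarily small cost. We keep their total cost, over all tubes, at most $\delta$.

For each old $z$, cut $P$ just before every vertex of $\beta(S_z)$, and call the pieces *$z$-gaps*. Keep finitely many of them, including the first, whose union nearly attains the supremum of $\rho$ over finite unions of $z$-gaps. Discard the others. A discarded gap starts in $\beta(S_z)$, so $z$ serves all its vertices by (T1).

Next cut $P$ at the boundaries of the kept gaps, for all old $z$. This gives finitely many *stretches*. For each old $z$, a stretch either lies in one kept $z$-gap or avoids all of them. Hence:

**(T6)** If a vertex of $\beta(S_z)$ lies in a stretch and is not its first vertex, then $z$ serves the whole stretch.

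Let $P[u,v]$ be a stretch. If $\tau(u)=\tau(v)$, it is null and we do nothing. Otherwise take a small real $\gamma>0$. By (T4), the stretch has a vertex $p$ with $\tau(u)<\tau(p)<\tau(u)+\gamma$. Put
$$\Lambda=[d(p),\,d(v)+\ell(v)).$$
Call $\lambda\in\Lambda$ a *record* if $|K_\lambda|\le1/\gamma$ and $|K_\lambda|<|K_{\lambda'}|$ for every smaller $\lambda'\in\Lambda$. Records have distinct sizes, so there are finitely many, say $\lambda_1<\dots<\lambda_q$. Let $\lambda_{q+1}$ be the right end of $\Lambda$. Put $p_i=p_{\lambda_i}$ for $i\le q$, and $p_{q+1}=v$.

In $\Lambda$ we have $|K_\lambda|>1/\gamma$ before $\lambda_1$, so (3) gives $\lambda_1-d(p)\le\gamma$. Discard $P[u,p_1]$, at cost at most $2\gamma$. This also covers the case $q=0$.

For each $i\le q$ with $\tau(p_i)<\tau(p_{i+1})$, call $[\tau(p_i),\tau(p_{i+1})]$ a *window*. Add to $Z$ all vertices $z\in K_{\lambda_i}$ of time $\tau(p_i)$. For such a $z$, let $Q_z$ go from $z$ to $\beta(z)$ and then along $P$ to $p_{i+1}$. The windows of the tube have disjoint interiors, so no vertex is added twice.

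By (T1) and (T3),
$$\rho(Q_z)\le\tau(p_{i+1})-\tau(p_i)\le\lim(\lambda_{i+1}-\lambda_i),$$
where the limit is along the ultrafilter. Also, $|K_\lambda|\ge|K_{\lambda_i}|$ on $[\lambda_i,\lambda_{i+1})$. These intervals are disjoint over all stretches, so (3) gives (b).

**Step 6: property (a) in a tube.** Say that an interval *overlaps* a window if their intersection has positive length. Apart from a null set, $P$ is a finite union of subpaths $P[p_i,p_{i+1}]$. Thus (T3) gives:

**(T7)** A subpath of $P$ whose time interval overlaps no window is null.

Let $y\in H\setminus Z$ be fed by $z$, and let $x$ be the first vertex in $H$ of a path witnessing this. Either $z$ is old and $x\in S_z$, or $x=z$. In both cases $z$ serves $x$.

If $[\tau(x),\tau(y)]$ overlaps no window, then (T7) and (T2) give a null path from $x$ to $y$. So $z$ serves $y$.

Otherwise it overlaps a window $[\tau(p_i),\tau(p_{i+1})]$. The path from $x$ to $y$ has no vertex of $Z$ after $x$. By (T5), no window starts strictly between $\tau(x)$ and $\tau(y)$. Therefore this is the only window overlapped, and
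$$\tau(p_i)\le\tau(x)<\tau(p_{i+1}).$$

We claim that $z$ serves all of $P[\beta(x),p_{i+1}]$. If $x=z$, this is the window for which $z$ was added, and the subpath lies on $Q_z$. If $z$ is old, the time of $\beta(x)$ is strictly between the end times of the stretch containing $p_i$, and (T6) applies.

Since $\tau(y)>\tau(x)$, the vertex $\alpha(y)$ comes after $\beta(x)$. If it also comes after $p_{i+1}$, then $P[p_{i+1},\alpha(y)]$ is null by (T7). In either case $z$ serves $\alpha(y)$, and so it serves $y$ by (T1). This proves (a).

It remains to define the carriers. If $z$ feeds $z'\in Z$, some in-neighbour of $z'$ either is $z$, or is outside $Z$ and fed by $z$. By (a), $z$ serves that in-neighbour. Let $T_z$ consist of $Q_z$ and one such serving path for each $z'$. Then $T_z$ is a carrier with $\rho(T_z)=\rho(Q_z)$. Summing (b) over the layers gives (1). ∎

We now apply Lemma 1 to the variables of a network code.

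**Lemma 2.** For all $m,n$ and $\varepsilon>0$ there is an integer $b$ with the following property. For every network $G$ with $m$ sources and $n$ terminals, and all edge weights with $\ell(E)\le1$, there is a dominating overlay $G'$ with at most $b$ edges such that
$$\sum_{(u,v)\in E(G')}\operatorname{dist}_\ell(u,v)\le1+\varepsilon .$$

*Proof.* Let $\Gamma$ have the formal variables $X_i$, $Y_e$ and $R_j$ as vertices. Their *homes* are $s_i$, $tail(e)$ and $t_j$, respectively. Draw an arc into $Y_e$ or $R_j$ from every message and incoming word at its home. This graph is acyclic. Give $Y_e$ the weight $\ell(e)$, and give the other vertices weight zero. Apply Lemma 1 with $Z_0=\{X_1,\dots,X_m,R_1,\dots,R_n\}$ and error $\varepsilon'=\varepsilon/(m+1)$. We identify $Y_e$ with $e$.

In any code, the value of a vertex $z'\in Z$ other than a message is a function of the values of the members of $Z$ that feed it. This follows by composing the local functions, and the result is linear if the code is.

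For each $z\in Z$, the edges in $T_z$ contain paths in $G$ from the home of $z$ to the homes of all members of $Z$ that it feeds. Choose a minimal out-tree among these edges reaching those homes. Cut it at the homes and at its branching nodes. This gives at most $2|Z|$ edge-disjoint paths, which we call *wires*. If every wire of $z$ delivers the value of $z$, then every value in $Z$ can be computed at its home. Each wire carries one word of $A^N$, after padding messages to length $N$.

Let $\ell'$ equal $\ell$ outside $U$ and zero on $U$. The wires have total $\ell'$-weight at most $1+\varepsilon'$. Number the edges of $G$, and replace each wire by a path of least $\ell'$-weight with the same ends, breaking ties by the least value of $\sum_e2^{\text{number}(e)}$. These optimal paths are unique, and their subpaths are optimal. Since $G$ is acyclic, two wires that meet now intersect in a single subpath.

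Mark the ends of all wires and of all pairwise intersections, and cut each wire at its marked nodes. The number of pieces is bounded in terms of $|Z|$. Any two pieces are equal or edge-disjoint. For a piece used by $c$ wires, put $\min(c,m)$ parallel edges between its ends in $G'$.

These edges suffice to convey the $c$ words. If $c>m$, the words are jointly a function of the messages, so they take at most $|A|^{mk}\le|A|^{mN}$ joint values. They can be encoded injectively into $m$ words and decoded at the other end. For a linear code they lie in a subspace of dimension at most $mN$, and both maps can be linear. Hence $G'$ dominates $G$.

Routing each edge of $G'$ along its piece has total weight at most $m\ell(U)+1+\varepsilon'\le1+\varepsilon$. ∎

An edge set $K$ *separates* $(u,v)$ if $u$ reaches $v$ in $G$ but not in $G-K$. We need the following two known results.

**Fact A** (Cheriyan, Karloff and Rabani [19]). For each $\gamma>0$ there is an integer $c\ge1$ such that, in every directed graph with edge weights of total at most one, some set of at most $c$ edges separates all pairs with $\gamma\le\operatorname{dist}_\ell(u,v)<\infty$.

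Their theorem bounds the minimum multicut by $O(\Phi^3)$ when all capacities are at least one and the fractional multicut has value $\Phi$. Here $\ell/\gamma$ shows that $\Phi\le1/\gamma$.

**Fact B** (the anti-isolation lemma; see [20]). For each $c$ there is an integer $g(c)$ with the following property. Let $w,v_1,\dots,v_D$ be nodes of a directed graph $G$, and let $K_1,\dots,K_D$ be sets of at most $c$ edges. If $w$ reaches $v_j$ in $G-K_i$ exactly when $i=j$, then $D\le g(c)$.

**Lemma 3.** Let $\operatorname{Sep}(K)$ be the set of pairs separated by $K$. The family $\{\operatorname{Sep}(K):|K|\le c\}$ has VC dimension bounded in terms of $c$ alone.

*Proof.* Fix a node $w$. By Fact B, the family of sets of nodes reachable from $w$ in $G-K$, for $|K|\le c$, has VC dimension at most $g(c)$. By the Sauer–Shelah lemma, it has at most $(D+1)^{g(c)}$ traces on any $D$ nodes. The same holds for the sets of nodes reaching $w$.

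Suppose $D$ pairs $(u_i,v_i)$ are shattered. Some $K_0$ with $|K_0|\le c$ separates all of them. Every path from $u_i$ to $v_i$ therefore passes through the tail of an edge of $K_0$. So $u_i$ reaches $v_i$ in $G-K$ exactly when, for one of these at most $c$ tails $w$, the node $u_i$ reaches $w$ and $w$ reaches $v_i$ in $G-K$. It follows that $2^D\le(D+1)^{2cg(c)}$, which bounds $D$. ∎

**Lemma 4.** For each $\theta\in(0,1)$ there is an integer $M$ with the following property. Let $\Pi$ be a random path, possibly trivial, in a finite directed acyclic graph, and put $\pi(e)=\Pr(e\in\Pi)$. Take $M$ independent samples of $\Pi$. With probability at least $1-\theta$, there are unit flows $\phi_1,\dots,\phi_M$ between the respective ends of the samples such that
$$\sum_i\phi_i(e)\le M(\pi(e)+\theta)\quad\text{for every edge }e.$$

*Proof.* Put $\gamma=\theta/4$, and take $c$ from Fact A. Choose nodes $w_1,w_2,\dots$ successively, for as long as possible, so that the event
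$$\Omega_j=\{\Pi\text{ contains }w_j\text{ but none of }w_1,\dots,w_{j-1}\}$$
has probability at least $\gamma/c$. We obtain $h\le c/\gamma$ nodes. Let $\Omega_0$ be the event that $\Pi$ avoids them all.

Define $2h+1$ auxiliary random paths. The path $\Pi^0$ equals $\Pi$ on $\Omega_0$ and is trivial otherwise. It contains each edge with probability less than $\gamma/c$. On $\Omega_j$, let $\Pi_j^-$ and $\Pi_j^+$ be the parts of $\Pi$ ending and starting at $w_j$. Outside $\Omega_j$, both are the trivial path at $w_j$. The edge probabilities of all these paths add up to $\pi$.

Put $\gamma'=\gamma^2/(2c)$, so that $2h\gamma'\le\gamma$ and $c\le1/\gamma'$. Apply Lemma 3, the uniform convergence theorem [21] and a union bound. They give an $M$, depending only on $\theta$, for which the following holds with probability at least $1-\theta$. For every auxiliary path, with edge probabilities $\pi^*$, and every $K$ with $|K|\le1/\gamma'$, the fraction of samples of that path whose ends are separated by $K$ is at most
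$$\sum_{e\in K}\pi^*(e)+\gamma'. \tag{4}$$
Assume this event occurs.

For $\Pi_j^+$, give each edge the capacity $M(\pi^*(e)+\gamma')$. Every edge set $K$ then has capacity at least the number of sampled pairs that it separates. This is trivial if $K$ is empty or $|K|>1/\gamma'$, and follows from (4) otherwise. All these pairs start at $w_j$, so the max-flow min-cut theorem routes them within the given capacities. The same argument in the reversed graph routes the samples of $\Pi_j^-$.

For $\Pi^0$, take any edge weights $\ell$ of total one. By Fact A and (4), at most a fraction $\gamma+\gamma'\le2\gamma$ of its sampled pairs have distance at least $\gamma$. Their distances are all at most one, so the average distance is at most $3\gamma$. As this holds for every $\ell$, linear programming duality gives flows for these pairs with total load at most $3\gamma M$ on every edge.

Concatenating the flows gives load at most $M(\pi(e)+2h\gamma'+3\gamma)\le M(\pi(e)+\theta)$. ∎

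Lemmas 2 and 4 yield the main theorem.

**Theorem 5.** For all $m,n$ and $\varepsilon>0$ there are integers $r$ and $b$ such that every acyclic network $G$ with $m$ sources and $n$ terminals has the following properties.

1. There are dominating overlays $G_1,\dots,G_r$, each with at most $b$ edges, and routings of them which together use each edge of $G$ at most $r'=\lfloor(1+\varepsilon)r\rfloor$ times.
2. There is a set $S$ of at most $2rb+m+n$ nodes, depending only on $G$ and $\varepsilon$, for which the following holds. For every $(k,N)$ code on $G$ with $k\le N$, there is an $(rk,r'N)$ code over the same alphabet which applies the same transfer map to $r$ blocks of messages, and in which every node outside $S$ only forwards. The new code is linear if the original one is.

*Proof.* We may assume $\varepsilon<1$. Take $b\ge1$ from Lemma 2 with error $\varepsilon/3$. There are finitely many routed dominating overlays with at most $b$ edges. For every probability distribution $\ell$ on $E$, one of them has $\ell$-average load at most $1+\varepsilon/3$. By the minimax theorem, there is a random routed dominating overlay whose expected load on every edge is at most $1+\varepsilon/3$.

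List its paths as $\Pi_1,\dots,\Pi_b$, padding with trivial paths. Take $M$ from Lemma 4 with $\theta=\varepsilon/(3b)$, and sample $M$ overlays independently. Since $b\theta<1$, some outcome satisfies the conclusion of Lemma 4 for all $b$ positions. This gives $bM$ unit flows with total load at most $M(1+2\varepsilon/3)$ on each edge.

Take $L=\lceil3b/\varepsilon\rceil$ copies of each sampled overlay, and put $r=LM$. By the integrality of maximum flow, each unit flow $\phi$ can be replaced by $L$ paths which use each edge $e$ at most $\lceil L\phi(e)\rceil$ times. Give one path to each copy. The total load is at most
$$LM(1+2\varepsilon/3)+bM\le(1+\varepsilon)r.$$
This proves part 1.

For part 2, let $S$ consist of the nodes of the overlays. Divide the word on each edge of $G$ into $r'$ slots of length $N$, and give one slot to each path using that edge. By domination, $G_i$ has a code with the required transfer map. Run it on the $i$-th block of messages, forwarding its words along the assigned paths. ∎

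The transfer map is reproduced exactly, and $r$ does not depend on $N$. So the theorem also applies to codes with vanishing error probability: the error grows by at most the factor $r$. Rates up to a fixed integer $h$ are covered by splitting each source into $h$ sources at the same node. The bounds then depend on $h$ as well.

## IV. Classification of networks

In this section $m$, $n$ and $\varepsilon$ are fixed, all networks have $m$ sources and $n$ terminals, and $r,r',b$ are as in Theorem 5. Isomorphisms preserve the labels of the sources and terminals. Overlays with at most $b$ edges fall into finitely many isomorphism types.

**Theorem 6.** There is a finite list of networks such that, for every acyclic network $G$, some member $G^*$ of the list satisfies
$$\frac{C(G)}{1+\varepsilon}\le C(G^*)\le(1+\varepsilon)\,C(G)$$
for all finite alphabets and all demands, where capacities are truncated at one. The same $G^*$ satisfies these inequalities for the linear capacity over every field.

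*Proof.* For each network, fix overlays as in Theorem 5. Put two networks in the same class if their $i$-th overlays are isomorphic for every $i$. There are finitely many classes, and we list one network from each.

Let $G$ and $G^*$ be in the same class. A $(k,N)$ solution on $G$ gives a solution on each of its overlays, and hence on each overlay of $G^*$. Routing the latter gives an $(rk,r'N)$ solution on $G^*$. Linearity is preserved, and the argument is symmetric in the two networks. ∎

**Theorem 7.** Fix also a finite alphabet and a demand. There are an integer $N_0$ and a polynomial-time algorithm, both depending on the fixed data, with the following property. Given an acyclic network $G$ with $C(G)>0$, the algorithm outputs a solution of block length at most $N_0$ and rate at least $C(G)/(1+\varepsilon)^2$.

*Proof.* For each isomorphism type $G'$ of overlay with at most $b$ edges and positive capacity, fix a solution of rate at least $C(G')/(1+\varepsilon)$. By repetition, give all these solutions the same block length $N^*$. They form the table of the algorithm.

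Given $G$, enumerate all lists of $r$ overlays of these types. There are polynomially many. For each list, test whether it can be routed with load at most $r'$. After replacing every edge of $G$ by $r'$ parallel edges, this asks for at most $rb$ edge-disjoint paths with prescribed ends in an acyclic graph. Such paths can be found in polynomial time when they exist [22].

Among the routable lists, choose one whose table solutions have the greatest total rate, and run these solutions along the paths. The block length is $N_0=r'N^*$. The list from Theorem 5 is a candidate, and each of its members has capacity at least $C(G)$. So the resulting rate is at least
$$\frac r{r'}\cdot\frac{C(G)}{1+\varepsilon}\ge\frac{C(G)}{(1+\varepsilon)^2}.\qquad∎$$

The same argument limits the dependence of sum-networks on the characteristic.

**Theorem 8.** There are integers $p_0$ and $N_0$, depending only on $m$, $n$ and $\varepsilon$, with the following property. Over every field of characteristic greater than $p_0$, every acyclic sum-network $G$ with $C_{\mathbb Q}(G)>0$ has a linear solution of block length at most $N_0$ and rate at least $C_{\mathbb Q}(G)/(1+\varepsilon)^2$.

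*Proof.* Build the table in the preceding proof from linear solutions over $\mathbb Q$, using $C_{\mathbb Q}$ in place of $C$. Let $p_0$ exceed all denominators of their finitely many coefficients. The conditions for delivering the sum are polynomial equations with integer coefficients. Hence the table solutions remain valid modulo every prime greater than $p_0$. Run them on the overlays from Theorem 5. ∎

The networks in [7] exclude a large prime by using many sources and terminals. By Theorem 8, such growth in $m+n$ is unavoidable if arbitrarily large primes are to cost a fixed fraction of the truncated linear capacity over $\mathbb Q$.

## V. Discussion

For acyclic networks with bounded rates and fixed numbers of sources and terminals, approximating the capacity reduces to finitely many networks of bounded size. The reduction never needs to know the capacity or the form of a good code. This is why it applies to nonlinear codes and arbitrary demands.

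The proof of Lemma 1 gives no explicit bound, and it would be useful to know whether polynomially many coding nodes in $m$, $n$ and $1/\varepsilon$ suffice. We have not shown that the table in Theorem 7 can be computed from its parameters. We also do not know whether Theorem 5 holds with $\varepsilon=0$, or whether it extends to networks with cycles.
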